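# The Exact Lookahead for Safe Non-Stochastic Control of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far ahead a controller must see to keep a linear system with adversarial noise inside time-varying convex constraints. Suppose that the safe sets have diameter at most $D$, and that a controller knowing all of them in advance could withstand noise of Euclidean norm $\bar W$. We prove that a controller that sees only $N$ steps ahead can withstand noise of norm

$$\bar W-\frac{D-2\bar W}{\sqrt2\,N},$$

and in the worst case no more. The guarantee holds in every dimension and for every mission length. It needs no terminal set, no known safe policy, and no bound on how fast the constraints or dynamics change. We also find the exact horizon at which robust predictive control without terminal constraints becomes recursively feasible for every objective. Finally, we determine the minimax dynamic policy regret under zero constraint violation, up to logarithmic factors. It is the usual square-root rate plus a linear term that decays exponentially in $N$, at a rate that we identify exactly.

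## I. Introduction

A robot that crosses an unmapped building learns where it may go only as its sensors reveal the free space. It faces two difficulties.

*Challenge I: Constraints Revealed Along the Way.* An input that satisfies every visible constraint may leave the robot unable to satisfy the next one. This can happen even when a robot with a full map would have passed safely.

*Challenge II: Adversarial Noise.* The control authority that the robot needs to react to a new constraint may be the same authority that it needs to reject the wind.

Zhou and Tzoumas [1] formulated online control with time-varying constraints and non-stochastic noise. Their Safe-OGD algorithm looks one step ahead, and they assume that a safe input exists at every state it visits. Their sufficient condition for this *recursive feasibility* requires a known baseline controller, an invariant terminal set, and constraints that do not shrink beyond the lookahead. They leave open when recursive feasibility holds and what regret is optimal.

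**Contributions.** We address both questions, assuming only that the mission is feasible with some slack. Let $W$ bound the actual noise. Let $\bar W>W$ be a noise level that some unknown, fully informed controller withstands. The answers depend on the *relative slack*

$$\rho\triangleq\frac{\bar W-W}{\Delta},\qquad \Delta\triangleq D-2\bar W .$$

- *Algorithmic Contributions.* Safe-Relay (Algorithm 1) averages $N$ overlapping plans, none of which needs to start at the current state. When a plan is replaced, the mismatch is passed to all plans as extra noise. Relay-OGD (Algorithm 2) combines it with online gradient descent.

- *Technical Contributions.*
  1. Safety can be guaranteed on all missions **if and only if $N\rho\ge1/\sqrt2$**. In the $\ell_\infty$ norm, the exact condition is $N\rho\ge1$ (Theorem 1).
  2. A predictive safety filter without a terminal set, designed for noise level $V$, is recursively feasible on all missions if and only if $(V-W)\big(1+\frac{\bar W-V}{\Delta}\big)^{N-1}\ge\Delta$ (Theorem 2).
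  3. For each stabilizable time-invariant system with unconstrained inputs, either one step of lookahead suffices or the worst case needs order $1/\rho$ steps. A linear-algebraic test decides which (Theorem 3).
  4. Against safe linear policies of path length $C$, the minimax policy regret of safe controllers is $\Theta(T(1+\rho)^{-N})+\tilde\Theta(\sqrt{T(1+C)})$ (Theorems 4 and 5).

## II. Related Work

**Online learning for control.** Unconstrained non-stochastic control admits square-root static and dynamic policy regret [3], [4]. With time-invariant constraints and a strictly safe linear policy, zero violation and $\tilde O(\sqrt T)$ regret are compatible [5], [6]. The works [1], [2] allow time-varying constraints but assume recursive feasibility. They also restart the comparator from the learner's state at every step, whereas our comparator follows its own trajectory. Xu [7] observes, for unconstrained systems, that a change of reference trajectory acts as a disturbance. We use the same observation.

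**Recursive feasibility.** Robust predictive control and predictive safety filters usually rely on invariant terminal sets [8], [9]. For time-invariant problems with stabilizing costs, a long horizon can replace the terminal set [10]. The closest antecedent of Theorem 2 is due to Rungger and Tabuada [11]. For time-invariant data, they show that backward reachability with an inflated noise set yields an invariant set after finitely many steps. We borrow the inflation. Our contribution there is the exact number of steps, for arbitrarily time-varying convex data.

**Control with preview.** Liu and Ozay [12] quantify the value of previewing the *noise* under fixed constraints. The lookahead needed to win finite-state games is studied in [13]. Averaging staggered plans is the idea behind Averaging Fixed Horizon Control [14], [15]. There, each plan continues the trajectory of its predecessor, which presupposes that a feasible continuation exists. Our plans are disconnected.

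We also use interpolation between controllers [16], system responses as decision variables [17], and projected gradient descent [18]. Lemma 2 is an analogue, for families of sets, of Jung's theorem on enclosing balls [19].

## III. Problem Formulation

The norm $\|\cdot\|$ is Euclidean unless stated otherwise, and $\mathbb B$ is its closed unit ball. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm F}$ is the Frobenius norm.

**System and Safety Constraints.** We consider

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \|w_t\|\le W,\qquad t=1,\dots,T,$$

subject to $u_t\in\mathcal U_t$ and $x_{t+1}\in\mathcal S_{t+1}\subset\mathbb R^{d_x}$. *Stage $t$* is the tuple $(A_t,B_t,\mathcal U_t,\mathcal S_{t+1})$. A *mission* consists of $x_1$ and stages $1,\dots,T$. All intervals of stages are truncated at $T$.

**Assumption 1 (Convex Constraints).** The sets $\mathcal U_t$ and $\mathcal S_t$ are closed and convex, and $\operatorname{diam}\mathcal S_t\le D$.

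**Lookahead.** A controller has *lookahead $N$* if, when choosing $u_t$, it knows $T$, the constants in the assumptions, the states $x_1,\dots,x_t$, the past losses, and stages $1,\dots,t+N-1$. It is *safe* on a mission if it meets all constraints for all noise bounded by $W$. One-step lookahead, as in [1], is $N=1$.

Our controllers are deterministic. Each lower bound uses finitely many fixed instances, so it also applies to randomized controllers that must be safe with probability one.

**Plans.** Define the *nominal state* and the *tightened safe set* by

$$y_{t+1}\triangleq A_tx_t+B_tu_t,\qquad \mathcal S_t^r\triangleq\{y\mid y+r\mathbb B\subseteq\mathcal S_t\}.$$

**Definition 1 (Plan).** An *$r$-plan* on stages $[s,j]$ chooses each input as a function of the noise received so far. For all noise bounded by $r$, it must satisfy $u_\tau\in\mathcal U_\tau$ and $y_{\tau+1}\in\mathcal S^r_{\tau+1}$ for $s\le\tau\le j$. The plan is *rooted at $x$* if it starts from $x_s=x$. It is *free* if it specifies its own point $y_s\in\mathcal S_s^r$ and starts from $x_s=y_s+w_{s-1}$.

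**Assumption 2 (Feasible Mission).** There is a $\bar W$-plan on $[1,T]$ rooted at $x_1$, where $W<\bar W<D/2$.

This plan may be nonlinear and may depend on the whole mission. The controller does not know it. From now on, all missions satisfy Assumptions 1 and 2.

**Remark 1 (Strict Safety Implies Assumption 2).** Suppose, as in [5], [6], that some policy keeps distance $\epsilon$ from the constraint boundaries under noise $W$. Suppose also that some linear feedback has peak gain $\Gamma$ from noise to states and inputs. Give the fraction $W/\bar W$ of each noise vector to the policy and the rest to the feedback, and add the responses. The result is a $\bar W$-plan for $\bar W=W+\epsilon/\Gamma$.

**Control Performance Metric.** After choosing $u_t$, the controller observes a loss function $c_t$ and pays $c_t(x_{t+1},u_t)$. The next assumption is used only in Section VI.

**Assumption 3 (Bounded Data and Losses).** We have $x_1=0$, $W>0$, $\operatorname{diam}\mathcal U_t\le D$, and $\|A_t\|,\|B_t\|\le\kappa$ with $\kappa\ge1$. Each $c_t$ is convex and differentiable, with gradient norm at most $G$ on $\mathcal S_{t+1}\times\mathcal U_t$.

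**Definition 2 (Dynamic Policy Regret).** Fix $\gamma\in(0,1)$. A *comparator* is a safe policy $u^*_t=-K_t^*x^*_t$ with $\|K_t^*\|\le\kappa$, such that every product of $i$ consecutive closed-loop matrices $F_t\triangleq A_t-B_tK_t^*$ has norm at most $\kappa(1-\gamma)^i$. Its path length, and the regret against it, are

$$C_T\triangleq\sum_{t=2}^T\big(\|K_t^*-K_{t-1}^*\|_{\rm F}+\|F_t-F_{t-1}\|_{\rm F}\big),$$

$$\operatorname{Regret}_T\triangleq\sum_{t=1}^T\big(c_t(x_{t+1},u_t)-c_t(x^*_{t+1},u^*_t)\big).$$

Here $x^*$ is the comparator's own trajectory from $x_1$ under the realized noise.

For time-invariant dynamics, $C_T$ is within a factor $1+\kappa$ of the path length in [1].

**Problem 1 (Safe Non-Stochastic Control with Lookahead).** For which $N$ is there a controller that is safe on every mission? For such $N$, what is the least worst-case regret of a safe controller?

## IV. Safe-Relay Algorithm

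**Lemma 1 (Operations on Plans).** *The following hold in any norm.*

(a) *$\mathcal S_t^r$ is closed and convex. If $y\in\mathcal S_t^r$ and $y'\in\mathcal S_t^{r'}$, then $\|y-y'\|\le D-r-r'$.*

(b) *Fixing admissible values of $w_1,\dots,w_{t-2}$ in a rooted $r$-plan on $[1,j]$, with $2\le t\le j$, gives a free $r$-plan on $[t,j]$, called a tail. In particular, free $\bar W$-plans exist on every window $[t,t+N-1]$ with $t\ge2$.*

(c) *A convex combination of $r$-plans on the same stages, all fed the same noise, is an $r$-plan.*

*Proof:* The set $\mathcal S_t^r$ is an intersection of translates of $\mathcal S_t$. The segment from $y$ to $y'$, extended by $r$ and $r'$ at its two ends, lies in $\mathcal S_t$. This proves (a). For (b), the fixed noise determines $y_t\in\mathcal S_t^r$, and Assumption 2 supplies a plan to start from. Part (c) follows from linearity and convexity. ∎

Safe-Relay simulates $N$ plans at a time. Plan $j$ expires after stage $j$. Its simulated states, nominal states and inputs are denoted $x_t^j$, $y_t^j$ and $u_t^j$.

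**Algorithm 1: Safe-Relay.**

1. For $j=1,\dots,N$, select as plan $j$ a $\bar W$-plan on $[1,j]$ rooted at $x_1$.
2. For $t=1,\dots,T$:
   - (a) If $t\ge2$, select as plan $t+N-1$ a free $\bar W$-plan on $[t,t+N-1]$.
   - (b) If $t\ge2$, observe $x_t$ and feed plans $t,\dots,t+N-1$ the *virtual noise*
   $$\tilde w_{t-1}=x_t-\frac1N\sum_{j=t}^{t+N-1}y_t^j .$$
   - (c) Apply $u_t=\frac1N\sum_{j=t}^{t+N-1}u_t^j$.

Under the *arbitrary rule*, any plans may be selected. The optimal constant requires a more careful choice, in which each plan ends close to a possible starting point of its successor, whatever the unseen stages are.

Let $\mathcal A_j$ be the set of $\bar W$-plans on $[1,j]$ rooted at $x_1$. For $\pi\in\mathcal A_j$, let $\mathcal Y(\pi)\subseteq\mathcal S_{j+1}^{\bar W}$ be the convex hull of the values that $y_{j+1}$ takes under noise bounded by $\bar W$.

**Lemma 2 (Central Plans).** *There is $\pi_j\in\mathcal A_j$ such that*

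$$\mathcal Y(\pi_j)\subseteq\mathcal Y(\pi)+\tfrac{\Delta}{\sqrt2}\,\mathbb B\qquad\text{for every }\pi\in\mathcal A_j .$$

*Proof:* Let $\sigma_\pi$ be the support function of $\mathcal Y(\pi)$, restricted to the unit sphere. Take $p\in\mathcal Y(\pi)$, $p'\in\mathcal Y(\pi')$, and unit vectors $v,v'$. By Lemma 1(a),

$$v^\top p'-\sigma_\pi(v)+v'^\top p-\sigma_{\pi'}(v')\le(v-v')^\top(p'-p)\le\Delta\|v-v'\| .$$

Taking suprema over $p$ and $p'$ gives

$$[\sigma_{\pi'}(v)-\sigma_\pi(v)]+[\sigma_\pi(v')-\sigma_{\pi'}(v')]\le\Delta\|v-v'\| .\tag{1}$$

Let $(\pi,v)$ and $(\pi',v')$ be independent draws from one distribution, supported on finitely many plans, and set $s=v^\top v'$. Then $\mathbb Es=\|\mathbb Ev\|^2\ge0$ and $\mathbb Es^2=\|\mathbb Evv^\top\|_{\rm F}^2\ge1/d_x$. Moreover, $\|v-v'\|=\sqrt{2(1-s)}$, and on $[-1,1]$,

$$1-\frac s2-\sqrt{1-s}=\frac{s^2/4}{1-s/2+\sqrt{1-s}}\ge\frac{s^2}{12}.$$

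The two brackets in (1) have equal expectation. Hence

$$\mathbb E[\sigma_{\pi'}(v)-\sigma_\pi(v)]\le\frac{\Delta}{\sqrt2}-2\epsilon,\qquad \epsilon\triangleq\frac{\Delta}{24\sqrt2\,d_x}.\tag{2}$$

The functions $\sigma_\pi$ are uniformly bounded and uniformly Lipschitz. So there is a finite set $\mathcal A'\subseteq\mathcal A_j$ such that each $\sigma_\pi$ is uniformly within $\epsilon$ of the support function of a member of $\mathcal A'$.

Consider the game in which the minimizer picks $\pi'\in\mathcal A'$, the maximizer picks $\pi\in\mathcal A'$ and a unit vector $v$, and the payoff is $\sigma_{\pi'}(v)-\sigma_\pi(v)$. Against any mixed strategy of the maximizer, the minimizer can copy its marginal on plans and obtain (2). The action sets are compact and the payoff is continuous. The minimax theorem therefore gives probability weights $\lambda_{\pi'}$ with

$$\sum_{\pi'\in\mathcal A'}\lambda_{\pi'}\sigma_{\pi'}(v)\le\sigma_\pi(v)+\frac\Delta{\sqrt2}-\epsilon\qquad\text{for all }\pi\in\mathcal A_j,\ \|v\|=1 .$$

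Let $\pi_j=\sum\lambda_{\pi'}\pi'$, which lies in $\mathcal A_j$ by Lemma 1(c). Its support function is at most the left side. So each point of $\mathcal Y(\pi_j)$ is at distance strictly less than $\Delta/\sqrt2$ from the convex set $\mathcal Y(\pi)$. ∎

The plan $\pi_j$ can be chosen from stages $1,\dots,j$ alone. Set $\pi_j=\pi_T$ for $j>T$. The *central rule* selects $\pi_1,\dots,\pi_N$ in step 1. In step 2(a), it selects a convex combination of tails of $\pi_{t+N-1}$ whose starting point is within $\Delta/\sqrt2$ of $y_t^{t-1}$.

**Lemma 3 (Safe Hand-Over).** *Let $\alpha=1$ for the arbitrary rule, in any norm, and $\alpha=1/\sqrt2$ for the central rule. Suppose that $\|w_\tau\|\le\bar W-\alpha\Delta/N$ for all $\tau<t$. Then Algorithm 1 is well defined up to time $t$, $u_t\in\mathcal U_t$, and $y_{t+1}\in\mathcal S_{t+1}^{\bar W}$.*

*Proof:* Steps 2(b) and 2(c) make the actual state and input equal to the averages of the simulated ones. By linearity, $y_{\tau+1}=\frac1N\sum_{j=\tau}^{\tau+N-1}y^j_{\tau+1}$. Therefore

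$$\tilde w_\tau=w_\tau+\frac1N\big(y^{\tau}_{\tau+1}-y^{\tau+N}_{\tau+1}\big).\tag{3}$$

We show by induction that $\|\tilde w_\tau\|\le\bar W$. Suppose that this holds for all earlier virtual noises.

Under the arbitrary rule, both nominal states in (3) lie in $\mathcal S^{\bar W}_{\tau+1}$. Their distance is thus at most $\Delta$.

Under the central rule, $y^\tau_{\tau+1}\in\mathcal Y(\pi_\tau)$. The restriction $\pi$ of $\pi_{\tau+N}$ to $[1,\tau]$ belongs to $\mathcal A_\tau$. By Lemma 2, some point of $\mathcal Y(\pi)$ is within $\Delta/\sqrt2$ of $y^\tau_{\tau+1}$. That point is a convex combination of starting points of tails of $\pi_{\tau+N}$, so the rule can be carried out.

In both cases, (3) gives $\|\tilde w_\tau\|\le\bar W$. Every plan thus receives admissible noise and meets its constraints. By convexity, so does their average. ∎

## V. Recursive Feasibility Analysis

### A. The Exact Lookahead

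**Theorem 1 (Exact Lookahead for Safety).** *Fix $D$, $W$, $\bar W$ and $N$.*

(i) *There is a controller with lookahead $N$ that is safe on all missions, in all dimensions, if and only if $N\rho\ge1/\sqrt2$. Safe-Relay with the central rule is such a controller.*

(ii) *If noise and diameter are measured in any norm, Safe-Relay with the arbitrary rule is safe whenever $N\rho\ge1$. For the $\ell_\infty$ norm, this condition is necessary.*

(iii) *Already for scalar systems, $N\rho\ge1/2$ is necessary.*

*Proof:* The condition $N\rho\ge\alpha$ is equivalent to $W\le\bar W-\alpha\Delta/N$. So sufficiency follows from Lemma 3.

For necessity, we use a polytope $\mathcal P\subset\mathbb R^d$ of diameter $\Delta$ with the following property. For each $y\in\mathcal P$, there are a vertex $p$ and a signed coordinate vector $n$ such that $n^\top(p-y)\ge J\Delta$.

An interval has this property with $J=1/2$. Every point of the standard simplex has a coordinate at most $1/d$. So, for $d\ge2$, a scaled simplex has the property with $J=(1-1/d)/\sqrt2$ in the Euclidean norm, and with $J=1-1/d$ in the $\ell_\infty$ norm. Since $d$ is arbitrary, it suffices to defeat every controller when $N\rho<J$.

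For each vertex $p$, define a mission with $x_1=0$ and $T=N+1$:

- $\mathcal U_1=\mathcal P$, and $\mathcal U_t=\bar W\mathbb B$ for $t\ge2$.
- For $t\le N$, $A_t=B_t=I$ and $\mathcal S_{t+1}=\mathcal P+\bar W\mathbb B$.
- $A_T=B_T=\mu I$ and $\mathcal S_{T+1}=\mu p+\bar W\mathbb B$, where $\mu>\bar W/((J-N\rho)\Delta)$.

All safe sets have diameter at most $D$. The inputs $u_1=p$ and $u_t=-w_{t-1}$ form a $\bar W$-plan.

A controller with lookahead $N$ chooses $u_1\in\mathcal P$ without seeing $p$. Take $p$ and $n$ with $n^\top(p-u_1)\ge J\Delta$. Let $w_t=-Wn$ for $t\le N$, and $w_T=0$. If the input constraints hold, then

$$n^\top(p-x_T-u_T)\ge J\Delta+NW-N\bar W=(J-N\rho)\Delta .$$

Hence $\|x_{T+1}-\mu p\|>\bar W$, and the last constraint is violated. ∎

The large gain $\mu$ saves only one step. With $\mu=1$ and $w_T=-Wn$, the same proof defeats every controller on a time-invariant integrator when $(N+1)\rho<J$. The proof also covers $\rho=0$, so no finite lookahead suffices without slack.

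### B. The Exact Horizon of Predictive Safety Filters

Safe-Relay prescribes one input. Often one wants a set of inputs from which an optimizer or a learner may choose freely. For a *design level* $V\in[W,\bar W]$, define

$$\mathcal F_t(x)\triangleq\{u\mid u\text{ is the first input of a $V$-plan on $[t,t+N-1]$ rooted at }x\}.$$

This set is convex and involves no terminal constraint. The filter is *recursively feasible* if $\mathcal F_t(x_t)\neq\emptyset$ at all times, for all earlier choices $u_\tau\in\mathcal F_\tau(x_\tau)$ and all noise bounded by $W$. All such choices are then safe.

**Theorem 2 (Exact Horizon Without a Terminal Set).** *Let $q\triangleq1+(\bar W-V)/\Delta$. The filter is recursively feasible on all missions if and only if*

$$(V-W)\,q^{N-1}\ge\Delta .\tag{4}$$

*Sufficiency holds in any norm. Necessity holds already for scalar systems.*

*Proof:* Assume (4). Assumption 2 gives $\mathcal F_1(x_1)\ne\emptyset$. Now let $t\ge2$ and $u_{t-1}\in\mathcal F_{t-1}(x_{t-1})$. The rest of the plan that certifies $u_{t-1}$ is a free $V$-plan $o$ on $[t,t+N-2]$, starting from $y_t$. For $N=1$, it is just the point $y_t\in\mathcal S_t^V$. Let $a$ be a free $\bar W$-plan on $[t,t+N-1]$.

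We build a $V$-plan rooted at $x_t$ that shifts weight from $o$ to $a$. Set

$$\lambda_{-1}=0,\qquad\lambda_k=\min\Big\{1,\frac{V-W}{\Delta}q^k\Big\},\qquad r_k=(1-\lambda_k)V+\lambda_k\bar W .$$

By (4), $\lambda_{N-1}=1$. At stage $\tau=t+k$, we maintain

$$y_\tau=(1-\lambda_{k-1})y^o_\tau+\lambda_{k-1}y^a_\tau ,$$

which holds for $k=0$. Define

$$v_k\triangleq x_\tau-(1-\lambda_k)y_\tau^o-\lambda_ky_\tau^a=w_{\tau-1}+(\lambda_k-\lambda_{k-1})(y^o_\tau-y^a_\tau).$$

Lemma 1(a) gives $\|y_\tau^o-y_\tau^a\|\le D-V-\bar W=q\Delta$. Also, $r_k=V+\lambda_k(q-1)\Delta$. Hence

$$\|v_k\|-r_k\le\|w_{\tau-1}\|-V+(\lambda_k-q\lambda_{k-1})\Delta\le0 .$$

For $k=0$, the last inequality holds because the realized noise is at most $W$ and $\lambda_0\Delta\le V-W$. For $k\ge1$, it holds because the planned-for noise is at most $V$ and $\lambda_k\le q\lambda_{k-1}$.

Feed the noise $Vv_k/r_k$ to $o$ and the noise $\bar Wv_k/r_k$ to $a$. Both are admissible, and they give $x_\tau=(1-\lambda_k)x^o_\tau+\lambda_kx^a_\tau$. Apply the same combination of the two inputs. At $k=N-1$, plan $o$ has no input, but its weight is zero. The maintained identity passes to the next stage, and convexity gives $u_\tau\in\mathcal U_\tau$ and $y_{\tau+1}\in\mathcal S^V_{\tau+1}$. Thus $\mathcal F_t(x_t)\ne\emptyset$.

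For necessity, consider the scalar mission with $x_1=0$ and

$$\begin{gathered}A_t=B_t=q,\qquad \mathcal S_{t+1}=[-V,\ q\Delta+\bar W],\\ \mathcal U_1=[0,\Delta],\qquad \mathcal U_t=[V-2\bar W,\ V]\quad(t\ge2).\end{gathered}\tag{5}$$

Each safe interval has length $D$. The feedback $u_t=\Delta-x_t$ is a $\bar W$-plan, with nominal state $q\Delta$. The feedback $u_t=-x_t$ is a $V$-plan, with nominal state $0$.

Let $T=N+1$. Change the last stage to $A_T=B_T=\mu$ and $\mathcal S_{T+1}=[\mu\Delta-\bar W,\mu\Delta+\bar W]$. The first feedback is still a $\bar W$-plan, and the second shows that $0\in\mathcal F_1(0)$.

Take $u_1=0$ and $w_1=-W$. Any $V$-plan rooted at $x_2$ has $x_2+u_2\le V-W$. Under the noise $w_t=-V$, it also has $x_{t+1}+u_{t+1}\le q(x_t+u_t)$. Thus $y_{T+1}\le\mu(V-W)q^{N-1}$. If (4) fails and $\mu$ is large, this is less than $\mu\Delta-\bar W$. So $\mathcal F_2(x_2)=\emptyset$. ∎

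The natural design $V=W$ therefore fails for every horizon. With $V-W=\delta\Delta$, condition (4) reads $\delta(1+\rho-\delta)^{N-1}\ge1$. As $\rho\to0$, the shortest feasible horizon is $(1+o(1))\rho^{-1}\log(1/\rho)$. The lower bound follows from $\delta\le\rho$, and the upper bound from $\delta=\rho/\log(1/\rho)$. So this filter needs a logarithmic factor more lookahead than Safe-Relay.

**Remark 2 (Computation).** Suppose that the constraints are polytopic and that the plan in Assumption 2 is affine in the noise, as any time-varying linear feedback is. Then the arbitrary rule and the filter can be restricted to affine plans, since Lemma 1 and the construction above preserve affinity. Each plan is found by a second-order cone program of size polynomial in $N$ and the stage descriptions [20]. We make no efficiency claim for central plans or for general nonlinear plans.

### C. Lookahead for a Fixed Time-Invariant System

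The order $1/\rho$ is not special to the systems constructed above.

**Theorem 3 (Dichotomy).** *Fix a stabilizable pair $(A,B)$, and consider missions with these dynamics and unconstrained inputs.*

(i) *If $A\operatorname{Im}B\subseteq\operatorname{Im}B$, lookahead $N=1$ suffices for every $\rho$.*

(ii) *Otherwise, there is $c=c(A,B)>0$ such that, for $W=0$ and $N\rho<c$, no controller with lookahead $N$ is safe on all these missions.*

*Proof:* (i) Run the plan of Assumption 2 on the actual noise, and denote its states by $\hat x_t$ and $\hat y_t$. By induction, $\hat x_t-x_t\in\operatorname{Im}B$ whatever inputs were applied. So some $u$ satisfies $Ax_t+Bu=\hat y_{t+1}\in\mathcal S^W_{t+1}$. The one-step safe set is therefore never empty.

(ii) The subspace $\mathcal E=\{x\mid(A-I)x\in\operatorname{Im}B\}$ has dimension at least $\operatorname{rank}B$. If $\mathcal E\subseteq\operatorname{Im}B$, the two would be equal, and $\operatorname{Im}B$ would be $A$-invariant. So there are a unit vector $\xi\notin\operatorname{Im}B$ and an input $\bar u$ with $A\xi+B\bar u=\xi$. Choose $\nu$ with $\nu^\top B=0$ and $\nu^\top\xi=1$.

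Let $F=A-BK$ be stable, and set

$$\Gamma=\sum_{i\ge0}\|F^i\|,\qquad p_0=\frac D{6\Gamma},\qquad c=\frac1{12\Gamma^2\big(\|(A-I)^\top\nu\|+\|\nu\|\big)} .$$

If $N\rho<c$, then $N\bar W<cD\le p_0$. For $p=\pm p_0$ and $x_1=0$, the feedback $u_t=p\bar u-K(x_t-p\xi)$ ensures

$$\|x_t-p\xi\|\le\|F^{t-1}\|p_0+\Gamma\bar W$$

under noise bounded by $\bar W$. Hence $\|x_t\|\le D/2$ at all times, and $\|x_t-p\xi\|\le2\Gamma\bar W$ from some time $t_0\ge2$ on. This feedback is thus a $\bar W$-plan for the mission with $T=t_0+N-1$ and

$$\mathcal S_t=\begin{cases}(D/2)\,\mathbb B,&t<t_0,\\ [-p_0\xi,\,p_0\xi]+2\Gamma\bar W\mathbb B,&t_0\le t\le T,\\ p\xi+2\Gamma\bar W\mathbb B,&t=T+1.\end{cases}$$

These sets have diameter at most $D$.

A controller with lookahead $N$ reaches $x_{t_0}$ before it sees $p$. Choose the sign of $p$ so that $|p-\nu^\top x_{t_0}|\ge p_0$. Since $\nu^\top(A-I)\xi=0$, a safe trajectory satisfies, for $t_0\le t\le T$,

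$$|\nu^\top(x_{t+1}-x_t)|=|\nu^\top(A-I)x_t|\le2\Gamma\bar W\|(A-I)^\top\nu\| .$$

It also satisfies $|\nu^\top x_{T+1}-p|\le2\Gamma\bar W\|\nu\|$. Adding these bounds gives $p_0\le2\Gamma N\bar W(\|(A-I)^\top\nu\|+\|\nu\|)$. This contradicts $N\bar W<cD$. ∎

Case (ii) includes every controllable system with $\operatorname{rank}B<d_x$, such as the quadrotor model in [1].

## VI. Dynamic Regret Analysis

In this section, Assumption 3 holds, $T\ge4$, and $0\le C\le T$. Asymptotic notation hides constants that depend only on $D,W,\bar W,G,\kappa,\gamma$ and $d_x$.

### A. Relay-OGD

Relay-OGD learns a reference policy $N$ steps in advance and blends it with Safe-Relay. The weight $\theta_t$ of Safe-Relay is normally small, and it rises before each large change of the reference. Assume for now that $N\rho\ge3$. We use the following notation.

- The constants are
$$m=\Big\lceil\frac{\log T}{\gamma}\Big\rceil,\quad R=\frac{2\kappa^2\sqrt{d_x}}\gamma,\quad\omega=W\sqrt{m+1},\quad\beta=\frac{\rho-2/N}{1+\rho},\quad\Lambda=\frac{6NGD\omega}{\beta\Delta}.$$
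- The vector $\phi_t$ stacks $w_{t-1},\dots,w_{t-m}$, with $w_\tau=0$ for $\tau\le0$.
- A parameter $M=(X,U)$ proposes the state $X\phi_t$ and the input $U\phi_t$.
- The set $\mathcal M_t$ consists of all $M$ with $\|M\|_{\rm F}\le R$ such that $U\phi\in\mathcal U_t$ and $(A_tX+B_tU)\phi\in\mathcal S^W_{t+1}$ for every possible value $\phi$ of $\phi_t$. It is closed and convex, and it is known as soon as stage $t$ is visible.
- The loss and the dynamic inconsistency of $M$ are
$$f_t(M)=c_t\big((A_tX+B_tU)\phi_t+w_t,\ U\phi_t\big),\qquad h_t(M)=\big\|[I,\ A_tX+B_tU]-[X,\ 0]\big\|_{\rm F}.$$
- The penalized loss is $\ell_t=f_t+\Lambda h_t$. It is convex, and its subgradients on $\mathcal M_t$ have norm at most $L\triangleq3\kappa(G\omega+\Lambda)$.

**Algorithm 2: Relay-OGD.** Initialize $M_0=0$, $\theta_0=0$, and $g_\tau=0$ for $\tau\le0$. For $t=1,\dots,T$:

1. For each newly visible stage $\tau$, compute the projection $M_\tau=\Pi_{\mathcal M_\tau}(M_{\tau-1}-\eta g_{\tau-N})$, and set
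$$\zeta_\tau=\|M_\tau-M_{\tau-1}\|_{\rm F},\qquad b_\tau=\min\Big\{1,\ \frac{N\omega}\Delta\big(h_{\tau-1}(M_{\tau-1})+\zeta_\tau\big)\Big\}.$$
 Here $b_1=0$, and $b_\tau=0$ for $\tau>T$.
2. Set
$$\theta_t=\max\Big\{(1-\beta)^N,\ \frac{\theta_{t-1}}{1+\beta},\ \max_{0\le k<N}(1-\beta)^kb_{t+k}\Big\}.$$
3. Report the state $x_t^a=(x_t-(1-\theta_t)X_t\phi_t)/\theta_t$ to Safe-Relay with the arbitrary rule, and receive its input $u_t^a$.
4. Apply $u_t=(1-\theta_t)U_t\phi_t+\theta_tu_t^a$.
5. Observe $w_t$ and $c_t$, and take $g_t\in\partial\ell_t(M_t)$.

If some $\mathcal M_\tau$ is empty, set $M_s=0$ and $b_s=1$ for $\tau\le s\le T$. No comparator exists in that case, by Lemma 6 in the Appendix.

**Lemma 4 (Safe Blending).** *If $N\rho\ge3$, Algorithm 2 is safe, and*

$$\sum_{t=1}^T\theta_t\le e^2\,T(1+\rho)^{-N}+\frac3\beta\sum_{t=1}^Tb_t .$$

*Proof:* Clearly $0<\theta_t\le1$. For $t\ge2$, each term in the definition of $\theta_t$, multiplied by $1-\beta$, is at most $\theta_{t-1}$. For the new term $k=N-1$, this uses $b_{t+N-1}\le1$. Also, $\theta_{t-1}\le(1+\beta)\theta_t$. Hence

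$$|\theta_t-\theta_{t-1}|\le\beta\theta_t .\tag{6}$$

Let $y^r_{t+1}=(A_tX_t+B_tU_t)\phi_t$ and $y^a_{t+1}=A_tx_t^a+B_tu_t^a$. Steps 3 and 4 give

$$y_{t+1}=(1-\theta_t)y^r_{t+1}+\theta_ty^a_{t+1}.\tag{7}$$

For $t\ge2$, let $\delta_t=y_t^r+w_{t-1}-X_t\phi_t$. This vector is the matrix $[I,\ A_{t-1}X_{t-1}+B_{t-1}U_{t-1}]-[X_t,\ 0]$ applied to $(w_{t-1},\dots,w_{t-m-1})$. So $\|\delta_t\|\le\omega(h_{t-1}(M_{t-1})+\zeta_t)$. Since $\theta_t\ge b_t$, either $\theta_t=1$ or $\|\delta_t\|\le\theta_t\Delta/N$.

We show by induction that $u_t^a\in\mathcal U_t$ and $y_{t+1}^a\in\mathcal S_{t+1}^{\bar W}$. This holds for $t=1$, because $x_1^a=x_1$. By (7) and step 3, the noise that Safe-Relay experiences is

$$x_t^a-y_t^a=w_{t-1}+\frac{\theta_t-\theta_{t-1}}{\theta_t}(y_t^r-y_t^a)+\frac{1-\theta_t}{\theta_t}\delta_t .$$

If $M_{t-1}\in\mathcal M_{t-1}$, Lemma 1(a) gives $\|y_t^r-y_t^a\|\le D-W-\bar W=(1+\rho)\Delta$. Otherwise, $\theta_{t-1}=\theta_t=1$. In both cases, (6) yields

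$$\|x_t^a-y_t^a\|\le W+\beta(1+\rho)\Delta+\frac\Delta N=\bar W-\frac\Delta N .$$

Lemma 3 completes the induction. Safety now follows from step 4, (7), and convexity.

Finally, $1-\beta\le(1+\beta)^{-1}$, so induction on $t$ gives

$$\theta_t\le(1-\beta)^N+\sum_\tau(1+\beta)^{-|t-\tau|}b_\tau .$$

Sum over $t$. Then use $\sum_{k\in\mathbb Z}(1+\beta)^{-|k|}\le3/\beta$ and $(1-\beta)^N=(1+2/N)^N(1+\rho)^{-N}$. ∎

### B. Dynamic Regret Bound

**Theorem 4 (Regret with Lookahead).** *Let $N\rho\ge1/\sqrt2$, and let $C$ be given. There is a controller with lookahead $N$ that is safe on every mission and, against every comparator with $C_T\le C$, achieves*

$$\operatorname{Regret}_T\le41\,GD\,T(1+\rho)^{-N}+O\big(\sqrt{T(1+C)}\,\log^{5/2}T\big).$$

*Proof:* The loss $c_t$ varies by at most $2GD$ on $\mathcal S_{t+1}\times\mathcal U_t$. If $N\rho<3$, use Safe-Relay with the central rule. Its regret is at most $2GDT\le2e^3GDT(1+\rho)^{-N}$, and $2e^3<41$.

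Otherwise, use Algorithm 2. We may assume that

$$N\le\max\{\lceil3/\rho\rceil,\ \lceil\log T/\log(1+\rho)\rceil\}.$$

Indeed, $T(1+\rho)^{-N}\le1$ at this value, and any further lookahead can be ignored. Since $\beta\ge\rho/(3+3\rho)$, we have $NL=O(\log^{5/2}T)$.

By (7) and convexity, $c_t(x_{t+1},u_t)\le f_t(M_t)+2GD\theta_t$. Lemma 4 and the choice of $\Lambda$ then give

$$\sum_tc_t(x_{t+1},u_t)\le2e^2GD\,T(1+\rho)^{-N}+\sum_t\big(\ell_t(M_t)+\Lambda\zeta_t\big).$$

Lemma 6 represents the comparator by parameters $M_t^*\in\mathcal M_t$ of path length $O(1+C)$, with

$$\sum_t\ell_t(M_t^*)\le\sum_tc_t(x^*_{t+1},u_t^*)+O\big(L(1+C)\big).$$

Apply Lemma 5 with $\eta=\frac1{NL}\sqrt{(1+C)/T}$. It gives

$$\sum_t\big(\ell_t(M_t)+\Lambda\zeta_t-\ell_t(M_t^*)\big)=O\big(NL\sqrt{T(1+C)}\big).$$

Combining the three displays proves the bound. ∎

Unlike the bound in [1], this one has no term for the variation of the feasible sets.

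### C. Matching Lower Bound

**Theorem 5 (Price of Finite Lookahead).** *Let $\kappa\ge1+\rho$. Consider any controller with lookahead $N$ that is safe on all scalar missions satisfying Assumption 3.*

(i) *On some instance, its regret against a constant gain is at least $G\Delta\,(T-N)(1+\rho)^{-N}$.*

(ii) *On some instance, its regret against a comparator with $C_T\le C$ is $\Omega(\sqrt{T(1+C)})$.*

*Proof:* (i) Use mission (5) with $V=W$, so that $q=1+\rho$. Let $w_t=-W$ and $c_t(x,u)=Gx$ for all $t$. The gain $K^*=1$ is a comparator whose nominal state is always $0$. Hence $\operatorname{Regret}_T=G\sum_ty_{t+1}$, and safety forces $y_{t+1}\ge0$.

Fix $t\le T-N$. Consider the mission in which $\mathcal S_{t+N+1}$ is replaced by $[q\Delta-\bar W,\ q\Delta+\bar W]$. It still satisfies Assumption 2, through the feedback $u=\Delta-x$. The change is invisible when $u_t$ is chosen, so $y_{t+1}$ is the same in both missions.

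In the modified mission, $y_{\tau+1}=q(y_\tau-W+u_\tau)\le qy_\tau$ for $\tau\ge2$. Safety requires $y_{t+N+1}\ge q\Delta-\bar W+W=\Delta$. Therefore $y_{t+1}\ge\Delta q^{-N}$. Summing over $t\le T-N$ proves (i).

(ii) This is the block argument of [21]. Take $A_t=B_t=0$, $\mathcal S_t=[-\bar W,\bar W]$, $\mathcal U_t=[-W,W]$, and $w_t=W$. Let $c_t(x,u)=G\varepsilon_tu$, with independent uniform signs $\varepsilon_t$. The controller's expected loss is zero.

Split times $2,\dots,T$ into $k=1+\lfloor C/2\rfloor$ nearly equal blocks, and use the better gain $K^*=\pm1$ on each block. This comparator has $C_T\le C$. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$, so its expected loss is $-\Omega(\sqrt{Tk})$. ∎

**Remark 3 (Minimax Regret).** For $N\rho\ge1/\sqrt2$ and $\kappa\ge1+\rho$, Theorems 4 and 5 give the minimax regret

$$\Theta\big(T(1+\rho)^{-N}\big)+\tilde\Theta\big(\sqrt{T(1+C)}\big).$$

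A fixed lookahead thus suffices for safety over any mission length, but it forces linear policy regret. Against constant gains, the least lookahead that allows $\tilde O(\sqrt T)$ regret is $(\tfrac12+o(1))\log T/\log(1+\rho)$.

## VII. Conclusion

Recursive feasibility under time-varying convex constraints follows from feasibility of the mission with slack. Seeing only $N$ steps ahead costs exactly $(D-2\bar W)/(\sqrt2N)$ in worst-case noise tolerance (Theorem 1). The same slack fixes the horizon of predictive safety filters without terminal sets (Theorem 2) and the regret caused by finite lookahead (Theorems 4 and 5).

**Future Work.** The constant $1/\sqrt2$ is exact over all dimensions. In a fixed dimension $d_x\ge2$, we determine it only within a factor $1-1/d_x$. We also leave open the efficient computation of central plans, the logarithmic factors in Theorem 4, and the optimal dependence of its square-root term on $\rho$.

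## Appendix: Supporting Lemmas

The two lemmas adapt standard arguments from [18] and [3], [17], respectively.

**Lemma 5 (Delayed Gradient Descent on Moving Domains).** *Let $M_t^*\in\mathcal M_t$ for all $t$, and let $P=\sum_{t=2}^T\|M_t^*-M_{t-1}^*\|_{\rm F}$. Then*

$$\sum_{t=1}^T\big(\ell_t(M_t)+\Lambda\zeta_t-\ell_t(M_t^*)\big)\le\frac{R^2+4RP}{2\eta}+2\eta N^2L^2T+NL(P+2R).$$

*Proof:* All norms here are Frobenius norms. The optimality condition of the projection gives

$$2\eta\langle g_{t-N},M_t-M_t^*\rangle\le\|M_{t-1}-M_t^*\|^2-\|M_t-M_t^*\|^2-\zeta_t^2 .$$

We have $\|M_0-M_1^*\|\le R$. For $t\ge2$, we also have

$$\|M_{t-1}-M_t^*\|^2\le\|M_{t-1}-M_{t-1}^*\|^2+4R\|M_t^*-M_{t-1}^*\| .$$

Summing over $t$ yields

$$\sum_{t\le T-N}\langle g_t,M_{t+N}-M^*_{t+N}\rangle\le\frac{R^2+4RP-\sum_t\zeta_t^2}{2\eta}.$$

Replacing $M_{t+N}-M_{t+N}^*$ by $M_t-M_t^*$ changes the left side by at most $NL(P+\sum_t\zeta_t)$. The remaining rounds, at most $N$ of them, contribute at most $2NLR$. By convexity, $\ell_t(M_t)-\ell_t(M_t^*)\le\langle g_t,M_t-M_t^*\rangle$. Finally, $\Lambda\le NL$, so

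$$(NL+\Lambda)\zeta_t-\frac{\zeta_t^2}{2\eta}\le2\eta N^2L^2 .$$

Adding these bounds proves the lemma. ∎

**Lemma 6 (Representation of Comparators).** *For every comparator, there are $M_t^*\in\mathcal M_t$ such that*

$$\sum_{t=2}^T\|M_t^*-M_{t-1}^*\|_{\rm F}+\sum_{t=1}^Th_t(M_t^*)=O(1+C_T),\qquad\sum_{t=1}^T\big|f_t(M_t^*)-c_t(x^*_{t+1},u_t^*)\big|=O(1).$$

*Proof:* Set $F_\tau=0$ for $\tau\le0$. Let $X_t^{[1]}=I$ and $X_t^{[i]}=F_{t-1}\cdots F_{t-i+1}$, so that $x_t^*=\sum_{i\ge1}X_t^{[i]}w_{t-i}$. Define

$$X_t^*=[X_t^{[1]},\dots,X_t^{[m]}],\qquad M_t^*=(X_t^*,\,-K_t^*X_t^*).$$

Then $\|X_t^*\|_{\rm F}\le\kappa\sqrt{d_x}/\gamma$, and so $\|M_t^*\|_{\rm F}\le R$.

The vector $X_t^*\phi_t$ is the comparator's state when all noise older than $m$ steps is set to zero. That noise sequence is admissible and the comparator is safe. Hence $M_t^*\in\mathcal M_t$.

Since $(1-\gamma)^m\le1/T$, we have $\|x_t^*-X_t^*\phi_t\|\le\kappa W/(\gamma T)$. Thus

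$$|f_t(M_t^*)-c_t(x_{t+1}^*,u_t^*)|\le\frac{2G\kappa^2W}{\gamma T},$$

which proves the second claim.

For the first claim, telescoping gives, for $i\ge2$,

$$X_{t+1}^{[i]}-X_t^{[i]}=\sum_{j=0}^{i-2}(F_t\cdots F_{t-j+1})(F_{t-j}-F_{t-j-1})(F_{t-j-2}\cdots F_{t-i+1}).$$

The two outer products have lengths $j$ and $i-2-j$, so their norms multiply to at most $\kappa^2(1-\gamma)^{i-2}$. Summing over $j$, $i$ and $t$, we obtain

$$\sum_{t=1}^T\|X_{t+1}^*-X_t^*\|_{\rm F}\le\frac{\kappa^2}{\gamma^2}\big(C_T+\kappa\sqrt{d_x}\big).\tag{8}$$

Next,

$$\|M_t^*-M_{t-1}^*\|_{\rm F}\le(1+\kappa)\|X_t^*-X_{t-1}^*\|_{\rm F}+R\|K_t^*-K_{t-1}^*\|_{\rm F}.$$

Also, $[I,\ F_tX_t^*]=[X_{t+1}^*,\ F_tX_t^{[m]}]$, so

$$h_t(M_t^*)\le\|X_{t+1}^*-X_t^*\|_{\rm F}+\frac{\kappa\sqrt{d_x}}T .$$

Summing the last two inequalities over $t$ and using (8) proves the first claim. ∎
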